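# Server Placement for Edge Computing without Rerouting: A Constant-Factor Approximation for Any Number of Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study robust server placement in the edge computing model of Qu et al. Heterogeneous servers are placed at access points (APs) under a budget, several servers may share an AP, and splittable workload is limited by computation and bandwidth. Their formulation recomputes the entire workload allocation after $k$ servers fail. We ask what can be guaranteed when the allocation is fixed in advance and the edge loses the workload of each failed server. We give a deterministic polynomial time $100$-approximation for every network and every $k$, and it never exceeds the budget. We then consider rerouting under arbitrarily correlated failures whose *expected* number is at most $k$. For every placement, rerouting improves the worst-case expected workload by a factor of at most $e/2$, and this constant is best possible. The same algorithm is therefore a $136$-approximation in that model. In the original formulation, its output serves, after any $k$ failures, at least $1/272$ of what the best placement can guarantee after $2k$ failures.

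**Index Terms**—Edge computing networks, server placement, robust optimization, rerouting, max-min allocation.

## 1 Introduction

Mobile edge computing serves tasks close to their users, on servers that can crash or become unreachable. A provider therefore needs a placement that remains useful after failures. Qu et al. [1] formalized this as Robust Server Placement (RSP): choose a placement within budget that maximizes the workload served after the worst $k$ failures.

Their paper admits two readings of a failure. In words, the workload allocated to a failed server is sent to the cloud [1, Section 4.2]. In the objective function, the allocation is solved again on the surviving servers, so even tasks on healthy servers may move. The second reading, which they analyze, needs a controller that learns the failure set and reroutes the whole network.

In this paper we study the first reading. *How well can servers be placed when the allocation must be fixed before the failures, and how much is rerouting worth?*

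There are two main technical challenges. First, the objective is the total load minus the $k$ largest loads, which can be a tiny fraction of the total. Losing one server in rounding can reduce it to zero, so we cannot discard servers to restore the budget. Second, servers compete for both workload and bandwidth, and the served workload is not submodular (Section 4.2).

We round a linear program (LP) by giving each server at most two candidates. One is a *reserve* location of guaranteed low cost. The other comes from a *sample* that collects the remaining savings of the LP. A Lagrangian argument combines them within the budget.

Our main contributions are as follows. They concern the main model of [1], in which workload is splittable and servers may share an AP.

- We give a deterministic polynomial time $100$-approximation for placement without rerouting. The number $k$ is part of the input, and the network, costs, capacities and bandwidths are arbitrary (Theorem 3).
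- We determine the value of rerouting when only the expected number of failures is bounded and their correlation is adversarial. It is a factor of at most $e/2\approx1.359$, and no smaller constant is valid (Theorems 4 and 5).
- We deduce a $136$-approximation for that model. For RSP itself and every $k'\ge k$, our placement retains after $k$ failures at least a fraction $\frac1{136}\big(1-\frac{k}{k'+1}\big)$ of the optimum for $k'$ failures (Corollary 1).

Section 2 reviews related works. Sections 3 and 4 state and transform the problem. Section 5 presents the algorithm, Section 6 treats rerouting, and Section 7 concludes.

## 2 Related Works

We divide the closest works into three categories.

**Robust Placement and Selection:** Orlin et al. [2] and Bogunovic et al. [3] obtained constant factors for deletion-robust submodular maximization under a cardinality constraint, when few of the chosen elements are deleted. Tzoumas et al. [4] allowed a matroid constraint and any number of deletions, with a ratio depending on curvature and instance size. Qu et al. [1] stated ratios of this kind for RSP. Cheng et al. [5] used two-stage robust optimization for edge service placement under node failures.

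**Fixed and Adaptive Routing:** Bertsimas et al. [6] studied flows chosen before and after arc failures in a given network. Our truncation of loads at a common threshold follows Bertsimas and Sim [7]. Coupling failures through one uniform random variable is the idea behind the Lovász extension [8].

**Max-Min Allocation:** For $k=S-1$, where $S$ is the number of servers, our objective is the smallest load. This case is related to the Santa Claus problem. Building on Haxell's matching argument [9], Davies et al. [10] gave an algorithm for a matroid version without costs, which we use as a subroutine. The closest published result with a hard budget that we know is the $O(\log n)$-approximation for Budgeted Santa Claus by Rohwedder et al. [11]. Our passage from a weighted to an unweighted problem is in the spirit of Linhares and Swamy [12]. Merging two Lagrangian solutions follows Ravi and Goemans [13].

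To our knowledge, neither a constant factor for budgeted placement without rerouting nor the constant $e/2$ has appeared before.

## 3 Model and Problem Statement

### 3.1 System Model

We use the model of [1], with $N$ APs and $S$ servers. Server $s$ has capacity $d_s>0$ and costs $c_{js}\ge0$ at AP $j$. A *placement* $\mathcal A$ is a set of pairs $(j,s)$ that uses each server at most once and has total cost at most $C_0$. We identify each pair of $\mathcal A$ with its server $s$ and write $j(s)$ for its AP.

An AP $i$ with workload $w_i>0$ is a *source*. If its workload requires bandwidth $b_i>0$, then each unit requires $r_i=b_i/w_i$. Given its uplink bandwidth $B_i^{up}>0$, it can offer $u_i=\min\{w_i,B_i^{up}/r_i\}$ units. AP $j$ has downlink bandwidth $B_j>0$ and may serve a given set $\Gamma_j$ of sources.

All data are rational, and we scale the costs and $C_0$ to integers. We discard pairs with $c_{js}>C_0$ or $\Gamma_j=\emptyset$.

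An *allocation* for $\mathcal A$ assigns $y_{is}\ge0$ units from each $i\in\Gamma_{j(s)}$ to each $s\in\mathcal A$, subject to

$$\sum_s y_{is}\le u_i,\qquad \sum_{s:j(s)=j}\sum_i r_iy_{is}\le B_j,\qquad L_s:=\sum_i y_{is}\le d_s. \tag{1}$$

The maximum of $\sum_sL_s$ is the workload function $g(\mathcal A)$ of [1]. We write $z^+=\max\{z,0\}$, and $|\phi|$ for the sum of the entries of a nonnegative vector $\phi$.

### 3.2 Problem Statement

For an integer $k\ge0$, define

$$\begin{aligned}
F_k(\mathcal A)&=\max_y\ \min_{|\mathcal H|\le k}\ \sum_{s\in\mathcal A\setminus\mathcal H}L_s &&\text{(Fixed-RSP)},\\
M_k(\mathcal A)&=\min_{\mathbb E|\mathcal H|\le k}\ \mathbb E\,g(\mathcal A\setminus\mathcal H)&&\text{(Mean-RSP)},\\
R_k(\mathcal A)&=\min_{|\mathcal H|\le k}\ g(\mathcal A\setminus\mathcal H)&&\text{(RSP)}.
\end{aligned}$$

Here $\mathcal H\subseteq\mathcal A$ is the failure set, and the second minimum ranges over probability distributions of $\mathcal H$. Let $F_k^*,M_k^*,R_k^*$ be the maxima over placements.

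A solution to Fixed-RSP is a placement together with an allocation. Its value is the sum of all but the $k$ largest loads.

## 4 Problem Formulation

### 4.1 Problem Transformation of Fixed-RSP

We guess the $(k+1)$-th largest load $\lambda$. For each pair $(j,s)$, let

$$P_{js}=\big\{\phi\in\mathbb R_{\ge0}^{\Gamma_j}:\ \phi_i\le u_i\ \forall i,\quad r\cdot\phi\le B_j,\quad |\phi|\le\min\{d_s,\lambda\}\big\}.$$

Such vectors are extended by zero outside $\Gamma_j$. The following LP has scalars $x^\tau_{js}\ge0$ and vectors $y^\tau_{js}\in x^\tau_{js}P_{js}$, for $\tau\in\{1,2\}$:

$$\begin{aligned}
(\mathbf P_\lambda)\quad\max\ \ &V=\sum_{j,s}|y^2_{js}|\\
\text{s.t. }\ &|y^1_{js}|=\lambda x^1_{js}\ \ \forall j,s, &&\sum_{j,s}x^1_{js}=k+1,\\
&\sum_{j,\tau}x^\tau_{js}\le1\ \ \forall s, &&\sum_{j,s,\tau}c_{js}x^\tau_{js}\le C_0,\\
&\sum_{j,s,\tau}y^\tau_{js}\le u, &&\sum_{s,\tau}r\cdot y^\tau_{js}\le B_j\ \ \forall j.
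\end{aligned}$$

Let $g_{\min}$ and $g_{\max}$ be the smallest and largest positive values of $g$ on a single pair. Let $\mathcal L$ consist of the numbers $1.005^t g_{\min}/S^2$, for $t=0,1,\dots$, that are at most $g_{\max}$.

**Lemma 1.** *If $F_k^*>0$, then for some $\lambda\in\mathcal L$ the program $\mathbf P_\lambda$ is feasible and its optimum satisfies $\lambda+V\ge F_k^*/1.005$.*

*Proof.* Let $\lambda^*>0$ be the $(k+1)$-th largest load of an optimal solution. Then $F_k^*/S\le\lambda^*\le g_{\max}$. Take $k+1$ of its servers with positive load and average their optimal single-server allocations. This shows $F_k^*\ge g_{\min}/S$. Hence some $\lambda\in\mathcal L$ satisfies $\lambda\le\lambda^*\le1.005\lambda$.

Give type $\tau=1$ to the $k+1$ most loaded servers and scale each of their loads down to $\lambda$. Give type $\tau=2$ to the others and scale their loads by $\lambda/\lambda^*$. The result is feasible, with $\lambda+V=(\lambda/\lambda^*)F_k^*$. □

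Each positive $x^\tau_{js}$ of an LP solution defines an *option* $o$. It has AP $j_o=j$, server $s_o=s$, cost $c_o=c_{js}$, mass $x_o=x^\tau_{js}$, profile $\phi_o=y^\tau_{js}/x_o\in P_{js}$, and size $\ell_o=|\phi_o|$. We discard options of size zero. An option is *full* if $\tau=1$, in which case $\ell_o=\lambda$, and *partial* otherwise. The rounding uses only these facts and

$$\sum_{o:s_o=s}x_o\le1,\quad \sum_ox_oc_o\le C_0,\quad \sum_{o\text{ full}}x_o=k+1,\quad \sum_{o\text{ partial}}x_o\ell_o=V, \tag{2}$$

$$\sum_ox_o\phi_o\le u,\qquad \sum_{o:j_o=j}x_o\,r\cdot\phi_o\le B_j. \tag{3}$$

**Definition 1.** *A family $\mathcal F$ of options is $\kappa$-routable if there are vectors $\psi_o\ge0$, supported on $\Gamma_{j_o}$, such that*

$$|\psi_o|=\ell_o,\qquad \sum_{o\in\mathcal F}\psi_o\le\kappa u,\qquad \sum_{o\in\mathcal F:j_o=j}r\cdot\psi_o\le\kappa B_j\ \ \forall j.$$

*A selection is a family with at most one option per server. Its total size and cost are denoted by $\ell(\mathcal F)$ and $c(\mathcal F)$.*

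Routability passes to subfamilies, and the parameters $\kappa$ add under unions. All our constructions also produce the vectors $\psi_o$.

**Lemma 2.** *For $\kappa\ge1$, a $\kappa$-routable selection $\mathcal F$ with $c(\mathcal F)\le C_0$ gives a solution to Fixed-RSP of value at least $(\ell(\mathcal F)-k\lambda)/\kappa$.*

*Proof.* Place $s_o$ at $j_o$ and allocate $\psi_o/\kappa$ to it. This satisfies (1). The total load is $\ell(\mathcal F)/\kappa$, and each failure removes at most $\lambda/\kappa$. □

### 4.2 Problem Hardness

**Theorem 1.** *Unless P = NP, Fixed-RSP has no polynomial time approximation within a constant factor smaller than $e/(e-1)$.*

*Proof.* Take $k=0$ and an instance of maximum coverage. Make each element a unit source at which placement is unaffordable. Make each set an AP with unit placement costs and ample bandwidth, and give the servers ample capacity. Then $g$ is the coverage function, and Feige's hardness of $1-1/e+\varepsilon$ for maximum coverage [14] applies. □

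**Remark 1.** We do not use the submodularity of $g$ asserted in [1, Lemma 2], because it can fail when the $r_i$ differ. Take sources $a,b,c$ with $(u,r)=(2,1),(1,2),(1,2)$. Take three APs of bandwidth $2$ with $\Gamma_1=\{a,c\}$, $\Gamma_2=\{a,b\}$ and $\Gamma_3=\{b\}$.

Installed capacities $(2,1,0)$ and $(2,2,0)$ both serve $3$ units, which is all that the bandwidth permits. Capacities $(2,2,1)$ serve $4$ units. Capacities $(2,1,1)$ serve fewer, since serving $c$ exhausts the bandwidth of AP 1, and AP 2 cannot then take all of $a$. Thus a second unit server at AP 2 becomes useful only after a server is added at AP 3.

**Remark 2.** Reserving the $k$ best single servers first, as both algorithms of [1] do, can exhaust the budget. Take $k=1$, $C_0=2$, ample workload and bandwidth, and three servers whose costs and capacities are both $2,1,1$. That rule obtains value $0$, while the optimum is $1$. The ratios stated in [1] therefore need further assumptions.

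## 5 Solution

### 5.1 Algorithm

#### 5.1.1 Key Idea of Algorithm 1

Let $m_s$ be the total mass of the full options of server $s$. List these options by increasing cost. Let $\tilde x_o\le x_o$ be the part of option $o$ that lies in the first $\min\{m_s,1/3\}$ units of mass. For a partial option, put $\tilde x_o=x_o/2$.

Call $s$ *heavy* if $m_s\ge1/3$. In that case, let $\theta_s$ be the largest cost of a full option of $s$ with $\tilde x_o>0$.

Every heavy server receives a full option of cost at most $\theta_s$ as its reserve. The reserve is at least as good as the full mass omitted from $\tilde x$. It then remains to collect the advantage of $\tilde x$ over the reserves. There is room to oversample $\tilde x$ by a factor of $3/2$, which pays for rejecting congested options.

#### 5.1.2 Description of Steps in Algorithm 1

> **Algorithm 1: Reserve-and-Sample Algorithm for Fixed-RSP**
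>
> For each $\lambda\in\mathcal L$ such that $\mathbf P_\lambda$ is feasible:
>
> 1. Solve $\mathbf P_\lambda$ and form its options.
> 2. Compute the reserves (Lemma 3).
> 3. Bisect on a price $\nu$ for cost. At each price, compute a sample (Lemma 4) and let each server take its best candidate (Lemma 5).
> 4. Merge the two final selections within the budget (Lemma 6), and record the resulting solution (Lemma 2).
> 5. Delete all partial options and repeat steps 3 and 4.
>
> Return the best recorded solution, or the empty solution if there is none.

### 5.2 Performance Analysis

We use the following published result.

**Theorem 2** (Davies, Rothvoss and Zhang [10, Theorem 2 of the arXiv version]). *Consider a matroid with a polynomial time independence test, and a bipartite graph between its elements $v$ and resources $f$ of sizes $p_f\ge0$. Suppose that $\xi$ lies in the base polytope and that numbers $\eta_{vf}\ge0$ on the edges satisfy*

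$$\eta_{vf}\le\xi_v,\qquad \sum_v\eta_{vf}\le1,\qquad \sum_fp_f\eta_{vf}\ge T\xi_v.$$

*Then, for every fixed $\varepsilon>0$, one can find in polynomial time a basis and disjoint sets of adjacent resources for its elements, each of total size at least $(\frac13-\varepsilon)T-\frac13\max_fp_f$.*

**Lemma 3.** *One can find in polynomial time a $13.1$-routable selection $\mathcal R$ consisting of a full option of cost at most $\theta_s$ for every heavy server $s$.*

*Proof.* Consider only the full options of heavy servers that have $\tilde x_o>0$, and put $z_o=3\tilde x_o$. These numbers sum to $1$ at each heavy server. For each AP that occurs, define

$$n_j=\sum_{o:j_o=j}z_o,\qquad \bar\phi_j=\frac1{n_j}\sum_{o:j_o=j}z_o\phi_o,\qquad \bar b_j=r\cdot\bar\phi_j.$$

Let $u_i'=\min\{u_i,S\lambda\}$. The definition of $P_{js}$, inequality (3) and $\sum_jn_j\le S$ give

$$|\bar\phi_j|=\lambda,\qquad \bar\phi_j\le u',\qquad \sum_jn_j\bar\phi_j\le3u',\qquad \lceil n_j\rceil\bar b_j\le n_j\bar b_j+\bar b_j\le4B_j.$$

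Call $i\in\Gamma_j$ *light for $j$* if $r_i\le13\bar b_j/(4\lambda)$. By Markov's inequality, light sources carry at least $9\lambda/13$ of $\bar\phi_j$.

Create $\lceil n_j\rceil$ *slots* at AP $j$. Join a server to these slots if it has a considered option at $j$. Spreading $z$ evenly over the slots gives a fractional matching that saturates the heavy servers. A slot $v$ at $j$ has degree $\xi_v=n_j/\lceil n_j\rceil\le1$. By integrality of bipartite matchings, $\xi$ lies in the base polytope of the transversal matroid on the slots. Every basis can be matched to all heavy servers.

Cut each amount $u_i'$ into $1000S$ equal resources, each of size at most $\lambda/1000$. Join a slot $v$ at $j$ to every resource $f$ of a source $i$ that is light for $j$, and set

$$\eta_{vf}=\frac{\xi_v\bar\phi_{ji}}{3u_i'}.$$

The hypotheses of Theorem 2 hold with $T=3\lambda/13$. With $\varepsilon=10^{-3}$, each slot of the resulting basis receives at least

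$$\Big(\frac13-\frac1{1000}\Big)\frac{3\lambda}{13}-\frac{\lambda}{3000}\ \ge\ \frac{\lambda}{13.1}$$

units of workload.

Match the heavy servers to this basis, and let $\mathcal R$ contain the corresponding options. Scale each received workload vector to size $\lambda$. Together, these vectors use at most $13.1u$. Since they use only light sources, their bandwidth at $j$ is at most $\frac{13}4\lceil n_j\rceil\bar b_j\le13B_j$. □

**Lemma 4.** *Given profits $\sigma_o\ge0$, one can find in deterministic polynomial time a $10$-routable selection $\mathcal Q$ with $\sum_{o\in\mathcal Q}\sigma_o\ge\sum_o\tilde x_o\sigma_o$.*

*Proof.* Let each server independently draw at most one option, drawing $o$ with probability $\frac32\tilde x_o$. This is possible because

$$\tfrac32\min\{m_s,\tfrac13\}+\tfrac34(1-m_s)\le1.$$

Let $X_o$ indicate that $o$ is drawn. Measure the interference from other servers by

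$$U_{oi}=\sum_{o':s_{o'}\ne s_o}X_{o'}\Big(\frac{\phi_{o'i}}{u_i}+\mathbf 1[j_{o'}=j_o]\frac{r\cdot\phi_{o'}}{B_{j_o}}\Big),\qquad Z_o=\sum_i\frac{\phi_{oi}}{\ell_o}U_{oi}.$$

By (3), $\mathbb EZ_o\le3$. Moreover, $Z_o$ is independent of $X_o$. Therefore

$$\Phi=\sum_o\sigma_oX_o\Big(1-\frac{Z_o}9\Big)$$

has expectation at least $\sum_o\tilde x_o\sigma_o$.

The function $\Phi$ is an explicit quadratic polynomial, and each of its products involves two different servers. By conditional expectations, we can fix the draws one server at a time and obtain an outcome with $\Phi\ge\mathbb E\Phi$. Let $\mathcal Q=\{o:X_o=1,\ Z_o\le9\}$. Its profit is at least $\Phi$.

For $o\in\mathcal Q$, put $\chi_{oi}=\phi_{oi}/(1+U_{oi})$. Since $\phi_{oi}\le u_i$ and $r\cdot\phi_o\le B_{j_o}$,

$$1+U_{oi}\ \ge\ \max\Big\{\sum_{o'}X_{o'}\frac{\phi_{o'i}}{u_i},\ \sum_{o':j_{o'}=j_o}X_{o'}\frac{r\cdot\phi_{o'}}{B_{j_o}}\Big\}.$$

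Hence the vectors $\chi_o$ together respect every $u_i$ and every $B_j$. Jensen's inequality gives $|\chi_o|\ge\ell_o/(1+Z_o)\ge\ell_o/10$. Scaling each $\chi_o$ to size $\ell_o$ proves that $\mathcal Q$ is $10$-routable. □

Put $\Lambda=(k+1)\lambda+V/2$.

**Lemma 5.** *For every rational $\nu\ge0$, one can find in polynomial time a $10$-routable selection $\mathcal Q_\nu$ and a selection $\mathcal F_\nu\subseteq\mathcal R\cup\mathcal Q_\nu$ such that*

$$\ell(\mathcal F_\nu)\ \ge\ \Lambda+\nu\big(c(\mathcal F_\nu)-C_0\big). \tag{4}$$

*Proof.* Give option $o$ the weight $\omega_o=\ell_o-\nu c_o$. Let $h_s=(\lambda-\nu\theta_s)^+$ if $s$ is heavy, and $h_s=0$ otherwise. Obtain $\mathcal Q_\nu$ from Lemma 4 with $\sigma_o=(\omega_o-h_{s_o})^+$.

Each server takes the choice of largest weight among its reserve, its option in $\mathcal Q_\nu$, and remaining unused. This weight is always at least $h_s$. If the server has an option $o\in\mathcal Q_\nu$, it is at least $\max\{h_s,\omega_o\}=h_s+\sigma_o$.

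Let $\hat x_o=x_o$ for full options and $\hat x_o=x_o/2$ for partial ones. If $\hat x_o\ne\tilde x_o$, then $o$ is a full option of a heavy server and $c_o\ge\theta_{s_o}$, so $\sigma_o=0$. Using (2), the total weight chosen is therefore at least

$$\sum_sh_s+\sum_o\hat x_o\sigma_o\ \ge\ \sum_o\hat x_o(h_{s_o}+\sigma_o)\ \ge\ \sum_o\hat x_o\omega_o\ \ge\ \Lambda-\nu C_0.$$

This is (4). □

**Lemma 6.** *One can find in polynomial time a $33.1$-routable selection $\mathcal F$ with $c(\mathcal F)\le C_0$ and $\ell(\mathcal F)>\Lambda-\lambda$.*

*Proof.* If $c(\mathcal F_0)\le C_0$, take $\mathcal F_0$. Otherwise $C_0\ge1$, since every option costs at most $C_0$. At $\nu=S\lambda$ the selection is within budget, for otherwise (4) would give it size greater than $S\lambda$.

Bisection, which needs no monotonicity here, now finds $\nu_1<\nu_2$ with

$$\nu_2-\nu_1<\lambda/C_0^2,\qquad c(\mathcal F_{\nu_1})>C_0\ge c(\mathcal F_{\nu_2}).$$

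Choose $t\in[0,1]$ with $tc(\mathcal F_{\nu_1})+(1-t)c(\mathcal F_{\nu_2})=C_0$. By (4),

$$t\ell(\mathcal F_{\nu_1})+(1-t)\ell(\mathcal F_{\nu_2})\ \ge\ \Lambda-(\nu_2-\nu_1)(1-t)\big(C_0-c(\mathcal F_{\nu_2})\big)\ >\ \Lambda-\frac{\lambda}{C_0}.$$

Next, let each server mix its two choices with its own coefficient $t_s\in[0,1]$, where remaining unused has size and cost zero. Maximize the total size subject to the budget. An optimal vertex has size greater than $\Lambda-\lambda/C_0$ and at most one fractional coordinate.

Suppose that $t_s$ is fractional. Then the budget is tight, and the two costs of $s$ differ by a nonzero integer of absolute value at most $C_0$. Thus $1/C_0\le t_s\le1-1/C_0$. Rounding to the cheaper choice respects the budget and loses size at most $\lambda(1-1/C_0)$.

In either case, the resulting selection has size greater than $\Lambda-\lambda$. It lies in $\mathcal R\cup\mathcal Q_{\nu_1}\cup\mathcal Q_{\nu_2}$, which is $33.1$-routable. □

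**Theorem 3.** *For every instance of the model in Section 3.1 and every $k$, Algorithm 1 runs in deterministic polynomial time and returns a solution to Fixed-RSP of value at least $F_k^*/100$.*

*Proof.* Assume $F_k^*>0$ and take $\lambda$ from Lemma 1. Lemma 6 gives a selection of size greater than $k\lambda+V/2$. By Lemma 2, its value is at least $V/(2\cdot33.1)$.

After the partial options are deleted, (2) and (3) hold with $V=0$. Lemma 6 then gives a selection of size strictly greater than $k\lambda$. Each of its options has size $\lambda$, so its size is at least $(k+1)\lambda$ and its value is at least $\lambda/33.1$.

The better of these two solutions has value at least

$$\frac{\max\{\lambda,V/2\}}{33.1}\ \ge\ \frac{\lambda+V}{99.3}\ \ge\ \frac{F_k^*}{99.3\cdot1.005}\ \ge\ \frac{F_k^*}{100}.$$

The size of $\mathcal L$ is polynomial in the input length. For each $\lambda$, Theorem 2 is applied once, to at most $N+S$ slots and $1000NS$ resources. Each bisection takes $O(\log(2SC_0))$ steps. The other operations are LPs, matchings and conditional expectations on numbers of polynomial bit length. Solutions are compared by sorting their loads. □

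## 6 Extension to the Case with Rerouting

Under a hard limit on the number of failures, rerouting can be worth a factor of $k+1$. With one unit source and $k+1$ servers that can each serve it completely, $R_k=1$ while $F_k=1/(k+1)$. This advantage relies on the certainty that $k+1$ failures never occur. We now show how much of it remains when only the mean is bounded.

### 6.1 Upper Bound on the Value of Rerouting

**Theorem 4.** *For every placement $\mathcal A$ and every integer $k\ge0$,*

$$F_k(\mathcal A)\ \le\ M_k(\mathcal A)\ \le\ \frac e2\,F_k(\mathcal A).$$

*Proof.* The polytope $K=\{a\in[0,1]^{\mathcal A}:\sum_s(1-a_s)\le k\}$ is integral. Hence

$$F_k(\mathcal A)=\max_y\min_{a\in K}\sum_sa_sL_s.$$

The points of $K$ are exactly the vectors of survival probabilities of distributions with $\mathbb E|\mathcal H|\le k$. Thus $F_k(\mathcal A)$ is also the best worst-case expected workload without rerouting. This proves the first inequality.

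By the minimax theorem and LP duality, there are $a\in K$ and $\pi,\beta,\alpha\ge0$ such that

$$\pi_i+r_i\beta_{j(s)}+\alpha_s\ge a_s\qquad(s\in\mathcal A,\ i\in\Gamma_{j(s)}), \tag{5}$$

$$\sum_iu_i\pi_i+\sum_jB_j\beta_j+\sum_sd_s\alpha_s=F_k(\mathcal A).$$

Draw $t$ uniformly from $(0,1]$ and let $\mathcal H_t=\{s:a_s<t\}$. Then $\mathbb E|\mathcal H_t|\le k$. We construct a dual solution for each $g(\mathcal A\setminus\mathcal H_t)$.

Let $Y:[0,1]\to[1,e]$ be the inverse of the decreasing function $z\mapsto z(1-\ln z)$, and define

$$\Psi(x)=\begin{cases}0,&0\le x\le1/e,\\ 1+ex\ln x,&1/e\le x\le1,\\ 1,&x\ge1.\end{cases}$$

For each occupied AP, let $\mu_j=\min_{i\in\Gamma_j}(\pi_i+r_i\beta_j)$. Set

$$\pi_i^t=\Psi(\pi_i/t),\qquad \alpha_s^t=\mathbf 1[\mu_{j(s)}<t\le a_s],\qquad \beta_j^t=\begin{cases}\dfrac{e\beta_j}{\mu_jY(t/\mu_j)},&t\le\mu_j,\\[2mm] 0,&t>\mu_j.\end{cases}$$

Consider a surviving server $s$ at AP $j$ and a source $i\in\Gamma_j$. We claim that

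$$\pi_i^t+r_i\beta_j^t+\alpha_s^t\ge1.$$

This is immediate if $t>\mu_j$ or $\pi_i\ge t$. Otherwise, put $x=\pi_i/t<1$ and $z=Y(t/\mu_j)$. Since $r_i\beta_j\ge\mu_j-\pi_i$,

$$r_i\beta_j^t\ \ge\ \frac ez\Big(1-\frac{xt}{\mu_j}\Big)=\frac ez-ex(1-\ln z).$$

As a function of $x$, the right side is the tangent at $1/z$ to the concave function $-ex\ln x$. It is therefore at least $1-\Psi(x)$ on $[1/e,1]$. It is also nonincreasing, so it is at least $1$ on $[0,1/e]$. This proves the claim.

Finally,

$$\mathbb E\pi_i^t\le\pi_i\Big(1+\int_1^e\Big(1-\frac{e\ln z}{z}\Big)dz\Big)=\frac e2\pi_i,\qquad \mathbb E\beta_j^t\le\beta_j\int_1^e\frac{e\ln z}{z}\,dz=\frac e2\beta_j.$$

The substitutions are $t=\pi_iz$ and $t=\mu_jz(1-\ln z)$, respectively. By (5), we also have $\mathbb E\alpha_s^t=(a_s-\mu_{j(s)})^+\le\alpha_s$. Weak duality now gives $\mathbb E\,g(\mathcal A\setminus\mathcal H_t)\le\frac e2F_k(\mathcal A)$. □

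**Remark 3.** If all $r_i$ equal one number $r$, then $M_k=F_k$. In the proof, take instead $\pi_i^t=\mathbf 1[t\le\pi_i]$ and $\beta_j^t=\frac1r\mathbf 1[\mu_j-r\beta_j<t\le\mu_j]$. The gap is thus caused entirely by differences in bandwidth per unit of work.

### 6.2 Tightness of the Bound

**Theorem 5.** *For every $\varepsilon>0$, there are an instance, a placement $\mathcal A$ and an integer $k$ with $M_k(\mathcal A)>(e/2-\varepsilon)F_k(\mathcal A)$.*

*Proof.* Fix a small rational $\delta>0$, let $D=\lceil\log_{1+\delta}(1/\delta)\rceil$, and let $n\to\infty$. All costs are zero, and every server has capacity larger than the total workload.

*The network.* For $1\le i\le3n$ and $1\le j\le n$, let $\rho_{ij}=(1+\delta)^{-h_{ij}}$ be the smallest integer power of $1+\delta$ that is at least $\max\{1-j/i,\delta\}$. Then $0\le h_{ij}\le D$. Create the following APs:

- sources $(i,l)$, for $1-D\le l\le n$, with $u=1$ and $r=(1+\delta)^l$;
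- locations $(j,l)$, for $1\le l\le n$, with bandwidth $(1+\delta)^l$ and no workload.

Location $(j,l)$ may serve source $(i,l-h_{ij})$ for each $i$. One unit from that source uses a fraction $\rho_{ij}$ of its bandwidth.

For a location $v=(j,l)$, write $j_v=j$ and let $L_v$ be its total load. Since $1/j\le1/i+\rho_{ij}/j$, every allocation satisfies

$$\sum_v\frac{L_v}{j_v}\ \le\ (n+D)\sum_{i=1}^{3n}\frac1i+n\sum_{j=1}^n\frac1j=(2+o(1))\,n\ln n. \tag{6}$$

*What rerouting can serve.* Let $G(T)$ be the workload served when exactly the locations in $T$ have a server, and let $T_m=\{v:j_v\le m\}$. We claim that

$$G(T_m)\ge\gamma mn\quad\text{for }\delta^{-2}\le m\le n,\qquad\text{where }\gamma=\frac{1+e-e^\delta}{(1+\delta)^3}. \tag{7}$$

First ignore the index $l$. Define

$$\zeta(\tau)=\begin{cases}\tau,&0<\tau\le m,\\ \tau\big(1-\ln(\tau/m)\big),&e^\delta m<\tau<em.\end{cases}$$

Send workload $d\tau$ from source $i=\lceil\tau\rceil$ to location $j=\lceil\zeta(\tau)\rceil\le m$. Each source sends at most one unit, and the total sent is $(1+e-e^\delta)m$.

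The first interval uses a fraction $\rho_{jj}\le\delta(1+\delta)$ of each bandwidth. On the second interval, $\zeta$ is decreasing and $|\zeta'|=1-\zeta/\tau\ge\delta$. There,

$$1-\frac ji\ \le\ 1-\frac{\zeta}{\tau+1}\ \le\ |\zeta'|+\frac1m\ \le\ (1+\delta)|\zeta'|,$$

so $\rho_{ij}\le(1+\delta)^2|\zeta'|$. Integrating, the second interval uses a fraction at most $(1+\delta)^2$ of each bandwidth. Dividing the whole flow by $(1+\delta)^3$ therefore makes it feasible.

Now repeat this flow at the locations of every level $l$. Each copy of source $i$ is adjacent to at most one copy of each location $j$, so it still sends at most one unit. This proves (7).

*The placement.* Because capacities never bind, $G$ is a generalized flow value, and such functions are submodular (cf. [15]). For completeness,

$$G(T)=\min_{\pi,\beta\ge0}\Big\{\sum_q\pi_q+\sum_{v\in T}B_v\beta_v:\ \pi_q+r_q\beta_v\ge1\ \ (v\in T,\ q\in\Gamma_v)\Big\}.$$

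Take optimal solutions $(\pi,\beta)$ for $T$ and $(\pi',\beta')$ for $T'$. For $T\cap T'$, use $\min(\pi,\pi')$ and $\max(\beta,\beta')$. For $T\cup T'$, use $\max(\pi,\pi')$, with $\min(\beta,\beta')$ on the intersection and the given value elsewhere. Both are feasible, and their objectives sum to $G(T)+G(T')$.

Order the locations by $j_v$, and let $\Delta_v\ge0$ be the increase in $G$ when $v$ is added. Submodularity gives $\sum_{v\in T}\Delta_v\le G(T)$ for every $T$, and equality holds for each $T_m$. Using $1/j\ge\sum_{m=j}^n\frac1{m(m+1)}$ and (7),

$$\sum_v\frac{\Delta_v}{j_v}\ \ge\ \sum_{m=1}^n\frac{G(T_m)}{m(m+1)}\ \ge\ (\gamma-o(1))\,n\ln n. \tag{8}$$

The numbers $\Delta_v$ are rational. Choose $\lambda>0$ so that every $\Delta_v/\lambda$ is an integer, and place that many servers at $v$. Call this placement $\mathcal A$, and set $k=|\mathcal A|-1$.

Any $z$ surviving servers occupy a set $T$ with $G(T)\ge\sum_{v\in T}\Delta_v\ge\lambda z$. At least one server survives in expectation, so $M_k(\mathcal A)\ge\lambda$.

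On the other hand, an optimal fixed allocation gives every server load at least $F_k(\mathcal A)$. Thus $L_v\ge F_k(\mathcal A)\Delta_v/\lambda$ at every location. Comparing (6) with (8) yields $F_k(\mathcal A)\le(2/\gamma+o(1))\lambda$. Since $\gamma\to e$ as $\delta\to0$, the theorem follows. □

### 6.3 Performance Analysis of Algorithm 1 with Rerouting

**Corollary 1.** *The placement $\mathcal A$ returned by Algorithm 1 with parameter $k$ satisfies, for every integer $k'\ge k$,*

$$R_k(\mathcal A)\ \ge\ M_k(\mathcal A)\ \ge\ F_k(\mathcal A)\ \ge\ \frac{M_k^*}{136}\ \ge\ \frac1{136}\Big(1-\frac{k}{k'+1}\Big)R_{k'}^*.$$

*Proof.* A deterministic failure set is a special distribution, so $R_k\ge M_k$. Theorems 3 and 4 give the next two inequalities, because $50e<136$. If $\mathbb E|\mathcal H|\le k$, Markov's inequality gives $\Pr[|\mathcal H|\le k']\ge1-k/(k'+1)$. Applying this to a placement that attains $R^*_{k'}$ proves the last inequality. □

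Taking $k'=2k$ gives the factor $272$ stated in the abstract. Taking $k'=k$ gives a $136(k+1)$-approximation for RSP, with no assumption of submodularity.

## 7 Conclusion

We have shown that server placement with a fixed allocation admits a constant-factor approximation for any number of failures, when servers may share an AP. We have also shown that, when only the expected number of failures is bounded, the largest possible gain from rerouting is a factor of $e/2$.

The constant $e/2$ is sharp, but a wide gap remains between the ratio $100$ and the hardness threshold $e/(e-1)$. Algorithm 1 does not cover the variant of [1, Section 7] with at most one server per AP. It also gives no constant factor for RSP against an optimum facing the same hard limit $k$. Our results are worst-case guarantees, and we have not evaluated the algorithm experimentally.
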